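# Critical Simplices of Gaussian Mixtures and the Number of Pieces in Component Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pieces a component of a Gaussian mixture must be split into in order to raise the likelihood. The answer depends on the first degree $m$ at which the weighted sample moments differ from those of the component. Two copies give a line of saddle points whenever $m\le7$, and $k\ge3$ copies give saddle points whenever $m\le 4k$. Both bounds are best possible. The known criterion by second derivatives gives no information for $m\ge5$. For mixtures of factor analyzers and of PCA, we also prove that an ascending split exists without any rank condition.

## 1 Introduction

Maximum likelihood for a mixture model is a non-concave problem, and it is often handled by splitting components to grow the model. Whether a small split can raise the likelihood is a question about the critical points at which components coincide. Fukumizu, Akaho and Amari ([1]) showed that duplicating a component turns a critical point into a critical line, and tested the type of this line by a matrix $\tilde R$ of second derivatives. For Gaussian components they concluded that the line consists of saddle points, provided that $\tilde R$ has full rank. Analogous matrices are used in later work on neural networks ([2], [3]) and on mixtures with known variance ([4]). When the matrix vanishes, [3] still finds saddle points, but it allows splitting coefficients that are not positive.

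This paper removes the rank assumption for Gaussian mixtures and finds the exact range in which the conclusion holds. We attach to a component an integer $m\ge 3$, called its *order*. The matrix $\tilde R$ can have full rank only if $m=3$, and it is zero if $m\ge5$. We prove that the whole critical line consists of saddle points for $m\le7$, and we give 180 integer data with $m=8$ for which it consists of local maxima. More pieces are then necessary. We show that $k\ge3$ pieces suffice if $m\le4k$, and that this fails for every larger $m$, in every dimension and for every size of the model. For the split of a single fitted Gaussian, the condition $m\le 4k$ is necessary and sufficient.

## 2 Hermite Moments and Critical Simplices of Gaussian Mixtures

### 2.1 Order of a Gaussian Component

Given a sample $X^{(1)},\dots,X^{(N)}\in\mathbb R^D$, consider

$$f_H(x\mid\theta)=\sum_{j=1}^Hc_j\,\phi(x;\mu_j,V_j),\qquad L_H(\theta)=\frac1N\sum_{n=1}^N\log f_H(X^{(n)}\mid\theta),$$

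where $\phi(x;\mu,V)$ is the Gaussian density, $c_j>0$, $\sum_jc_j=1$, and the $V_j$ are arbitrary positive definite matrices. Let $\theta_*$ be a critical point of $L_H$, with density $f_*$ and value $L_*$. We split its last component, whose weight is denoted by $c_*$. After an affine transformation of the data, this component is $\phi(x)=\phi(x;0,I)$.

For $k\ge2$ and $w=(w_1,\dots,w_k)$ with $w_j>0$ and $\sum_jw_j=1$, let $\theta_w$ be obtained by replacing the component with $k$ copies of weights $c_*w_j$. By repeated use of Theorem 1 in [1], every $\theta_w$ is a critical point of $L=L_{H+k-1}$. We call the set of these points the *critical simplex*. For $k=2$ it is the critical line, whose points are written $\theta_\lambda$ with $w=(\lambda,1-\lambda)$.

A *maximum* means a local maximum, not necessarily strict, and a *saddle point* means a critical point which is not a maximum. Since $L$ is constant on the simplex, the maxima form an open subset of it.

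Let $\mathrm{He}_r$ be the monic Hermite polynomials orthogonal for the standard Gaussian. For a polynomial $p(t)$ on $\mathbb R^D$, define $\mathcal Hp$ by $(\mathcal Hp)\phi=p(-\partial)\phi$, so that $\mathcal Ht^\alpha=\prod_i\mathrm{He}_{\alpha_i}(x_i)$. The map $\mathcal H$ is bijective and preserves the part of top degree. We have $\int(\mathcal Hp)\phi=p(0)$, and we put $\|p\|^2=\int(\mathcal Hp)^2\phi=\sum_\alpha\alpha!\,p_\alpha^2$. Define

$$h(p)=\frac1N\sum_{n=1}^N\pi_n\,\mathcal Hp(X^{(n)}),\qquad \pi_n=\frac{c_*\phi(X^{(n)})}{f_*(X^{(n)})}.$$

The *order* $m$ is the least $r\ge1$ such that $h$ is not zero on the homogeneous polynomials of degree $r$. Equivalently, the equality

$$\frac{\sum_n\pi_n\,g(X^{(n)})}{\sum_n\pi_n}=\int g\,\phi\tag{1}$$

holds for all polynomials $g$ of degree less than $m$, and fails for some $g$ of degree $m$.

**Lemma 1.** *We have $3\le m<\infty$ and $\binom{D+\lceil m/2\rceil-1}{D}\le N$.*

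*Proof.* The likelihood equations for the mean and the covariance are eq.(1) in degrees one and two. If $\binom{D+s}{D}>N$, a nonzero polynomial of degree at most $s$ vanishes on the sample. Its square violates eq.(1), so $m\le2s$. $\square$

A *split* is a list $z=(w_j,a_j,B_j)_{j=1}^k$ with weights as above, $a_j\in\mathbb R^D$, and symmetric matrices $B_j$. Its size is $|z|=\max_j\max(|a_j|,\|B_j\|^{1/2})$, and its dilation is $\varepsilon z=(w_j,\varepsilon a_j,\varepsilon^2B_j)_j$. Define homogeneous polynomials $M_r=M_r(z)$ of degree $r$ by

$$\sum_{j=1}^kw_j\exp\big(a_j^Tt+\tfrac12t^TB_jt\big)=\sum_{r\ge0}M_r(t).\tag{2}$$

Then $M_r(\varepsilon z)=\varepsilon^rM_r(z)$. A split of small size acts on the model by replacing $\phi$ with $\sum_jw_j\phi(x;a_j,I+B_j)$. Differentiating a Gaussian density in the direction $(a,B)$ is the same as applying $-a^T\partial+\frac12\partial^TB\partial$. Hence Taylor's theorem gives, for every $R$,

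$$\sum_jw_j\phi(x;a_j,I+B_j)=\phi(x)\Big\{1+\sum_{r=1}^R\mathcal HM_r(x)+O(|z|^{R+1})\Big\},\tag{3}$$

uniformly in $w$ and in the sample points $x$.

Suppose that $M_r(z)=0$ for $1\le r<m/2$. The split $\varepsilon z$ multiplies $f_*(X^{(n)})$ by $1+e_n$, where $e_n=\pi_n\sum_{m/2\le r\le m}\varepsilon^r\mathcal HM_r(X^{(n)})+O(\varepsilon^{m+1})$. Expanding the logarithm, we obtain

$$L-L_*=\varepsilon^mA(z)+O(\varepsilon^{m+1}),\qquad A(z)=h(M_m)-\frac1{2N}\sum_n\big(\pi_n\mathcal HM_{m/2}(X^{(n)})\big)^2,\tag{4}$$

where the last sum is absent for odd $m$. Such a split with $A(z)>0$ shows that $\theta_w$ is a saddle point.

*Remark:* Up to a positive factor, the quadratic form of $\tilde R$ in [1] is $h\big((a^Tt+\frac12t^TBt)^2\big)$. It is therefore singular for $m\ge4$ and zero for $m\ge5$.

### 2.2 Saddle Points – Embedding of a Critical Point

Our main result needs no assumption on the second derivatives at $\theta_*$.

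**Theorem 2 (Ascending Split).** *Let $\theta_*$ be any critical point of $L_H$, and let $m$ be the order of the component to be split.*

*(i) If $m\le7$, then $\theta_\lambda$ is a saddle point for all $\lambda\in(0,1)$.*

*(ii) If $k\ge3$ and $m\le4k$, then $\theta_w$ is a saddle point for all $w$ in a non-empty open subset of the simplex.*

*Remark:* By Lemma 1, (i) applies to every sample with $N<\binom{D+3}{3}$, and (ii) applies to every sample with $N<\binom{D+2k}{D}$.

*Proof.* Powers of linear forms span the homogeneous polynomials, so there is a unit vector $v$ with $h_v:=h((v^Tt)^m)\neq0$. Let $P_r(a,b)$ be the coefficient of $y^r$ in $\exp(ay+by^2/2)$. Note that $P_r(x,-1)=\mathrm{He}_r(x)/r!$, $P_{2r}(0,b)=(b/2)^r/r!$, and $P_{2r+1}(0,b)=0$.

(i) Write the difference of the two exponents in eq.(2) as $\ell+q$, with a linear form $\ell$ and a quadratic form $q$. For given $(\lambda,\ell,q)$ there is exactly one split with $M_1=M_2=0$. The logarithm of eq.(2) for this split is $\sum_{r\ge3}K_r$, where $K_r$ is the part of degree $r$ of

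$$\log\big(1-\lambda+\lambda e^{\ell+q}\big)=\sum_{j\ge1}\frac{\kappa_j}{j!}(\ell+q)^j.$$

The Bernoulli cumulants $\kappa_j$ are polynomials of the form $\lambda+O(\lambda^2)$. With $\rho=\lambda(1-\lambda)$, we have $M_3=K_3=\rho\,\ell\,\{q+(1-2\lambda)\ell^2/6\}$. Thus $M_3$ vanishes in exactly two cases:

$$\textbf{(V)}\ \ \ell=0,\qquad\qquad\textbf{(M)}\ \ q=-(1-2\lambda)\ell^2/6.$$

We have $M_r=K_r$ for $3\le r\le5$, and also for $r=6,7$ if $K_3=0$. Except for finitely many $\lambda$, the following choices make $K_m$ a multiple of $(v^Tt)^m$ of either sign, while $M_r=0$ for $1\le r\le m/2$.

- For $m=3,5$, take $q=0$ and $\ell=\pm v^Tt$. Then $K_m=\kappa_m\ell^m/m!$.
- For $m=4$, case (V) with $q=(v^Tt)^2$ gives $K_4=\rho q^2/2$. Case (M) with $\ell=v^Tt$ gives $K_4=-\rho(1-\rho)\ell^4/36$ by eq.(10) in Appendix.
- For $m=6$, case (V) with $q=\pm(v^Tt)^2$ gives $K_6=\kappa_3q^3/6$.
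- For $m=7$, case (M) with $\ell=\pm v^Tt$ gives $K_7=g(\lambda)\ell^7$ for a polynomial $g$. Here $g'(0)=P_7(1,-1/3)\ne0$, since $\mathrm{He}_7(\sqrt3)=48\sqrt3$.

Choosing the sign of $h_v$, we get $A(z)>0$. The maxima on the line thus form a finite open set, which must be empty.

(ii) Dividing a piece into identical copies does not change eq.(2), and it turns a non-empty open set of weights into another one. In view of (i), it suffices to treat $(k,m)=(3,8)$ and $4k-3\le m\le4k$ with $k\ge3$.

We use splits of the form $(w_j,a_jv,b_jvv^T)_j$, and identify $M_r$ with its coefficient $\sum_jw_jP_r(a_j,b_j)$. Lemma 3 below gives splits $z_u$ for any pair $(a,b)$ with $P_{2k-2}(a,b)\neq0$. We choose such a pair with $h_vP_m(a,b)>0$ as follows.

- If $m=8$ or $m=4k-3$, the set $\{h_vP_m>0\}$ is open and non-empty, because $\mathrm{He}_m$ changes sign. Take any of its points with $P_{2k-2}\ne0$.
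- If $m=4k-2$, take $(0,1)$ or $(0,-1)$.
- If $m=4k-1$, take $(x,-1)$ or $(-x,-1)$, where $\mathrm{He}_{2k-1}(x)=0$ and $\mathrm{He}_{4k-1}(x)\ne0$.
- If $m=4k$, take $(0,1)$ or $(x,-1)$, where $\mathrm{He}_{2k-1}(x)=0$ and $\mathrm{He}_{4k}(x)<0$.

These zeros exist by Lemma 10 in Appendix. They are not zeros of $\mathrm{He}_{2k-2}$, since consecutive Hermite polynomials have no common zero.

In the first case $M_r(z_u)=0$ for $1\le r\le2k-2$. In the other cases $P_{2k-1}(a,b)=0$, so $M_{2k-1}(z_u)=0$ as well. Thus eq.(4) applies. Its sum of squares is zero unless $m=4k$, in which case it is $O(u^{-4})$ by eq.(5). On the other hand,

$$h_vM_m(z_u)=u^{2k-2-m}\{\tau h_vP_m(a,b)+o(1)\},$$

and the exponent is $-2k-2<-4$ when $m=4k$. Hence $A(z_u)>0$ for small $u$ in all cases.

Fix such a $u$. By regularity and the implicit function theorem, the same equations $M_r=0$ have a solution near $z_u$ for all nearby weights. The inequality $A>0$ persists by continuity. $\square$

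We call a one-dimensional split *$\nu$-regular* if $M_1=\dots=M_\nu=0$ and the Jacobian of $(M_1,\dots,M_\nu)$ with respect to $(a_j,b_j)_j$ has rank $\nu$.

**Lemma 3.** *(a) For every $k\ge1$, there are $(2k-1)$-regular splits into $k$ pieces with $M_{2k}$ of either sign.*

*(b) Let $k\ge2$, $\nu=2k-2$, and $P_\nu(a,b)\neq0$. Put $\nu'=\nu+1$ if $P_{\nu+1}(a,b)=0$, and $\nu'=\nu$ otherwise. Then there are $\tau>0$ and, for all small $u>0$, $\nu'$-regular splits $z_u$ into $k$ pieces such that*

$$M_r(z_u)=u^{\nu-r}\{\tau P_r(a,b)+o(1)\}\qquad(r>\nu',\ u\to0).\tag{5}$$

*Proof.* For $k=1$, the piece $(0,\pm1)$ proves (a). We show that (a) for $k-1$ implies (b) for $k$, and that the latter implies (a) for $k$.

Take a $(\nu-1)$-regular split into $k-1$ pieces with $\tau:=-M_\nu/P_\nu(a,b)>0$. Keep its weights fixed, and let its other parameters $\xi$ vary around their value $\xi_o$. Append a piece of weight $\tau u^\nu$ with parameters $(\alpha/u,\beta/u^2)$. Before the weights are normalized, the coefficient of degree $r$ is $M_r(\xi)+\tau u^{\nu-r}P_r(\alpha,\beta)$. Consider the polynomials

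$$G_r=M_r(\xi)+\tau u^{\nu-r}P_r(\alpha,\beta)\quad(1\le r\le\nu),\qquad G_{\nu+1}=uM_{\nu+1}(\xi)+\tau P_{\nu+1}(\alpha,\beta).$$

The first $\nu'$ of them vanish at $(\xi,\alpha,\beta,u)=(\xi_o,a,b,0)$.

At $u=0$, the functions $G_1,\dots,G_{\nu-1}$ depend only on $\xi$, and their Jacobian has rank $\nu-1$ at $\xi_o$. For the remaining functions we use

$$(\alpha\partial_\alpha+2\beta\partial_\beta)P_r=rP_r,\qquad\partial_\alpha P_r=P_{r-1}.$$

The first identity shows that $P_\nu$ has nonzero gradient at $(a,b)$. If $P_{\nu+1}(a,b)=0$, these two derivatives of $(P_\nu,P_{\nu+1})$ are $(\nu P_\nu,0)$ and $(P_{\nu-1},P_\nu)$, which are independent. The Jacobian of $(G_1,\dots,G_{\nu'})$ in $(\xi,\alpha,\beta)$ is therefore block triangular of rank $\nu'$.

The implicit function theorem gives solutions converging to $(\xi_o,a,b)$ as $u\to0$, at which the rank is still $\nu'$. Dividing all weights by $1+\tau u^\nu$ proves (b).

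For (a), apply (b) to $(0,1)$, where $P_{2k}>0$, and to $(x,-1)$, where $x$ is the largest zero of $\mathrm{He}_{2k-1}$. At this zero $\mathrm{He}_{2k}(x)=-(2k-1)\mathrm{He}_{2k-2}(x)<0$. $\square$

Mixtures that match $2k-1$ moments of a Gaussian are well known from Gauss–Hermite quadrature ([5], [6]), and other moment-matched Gaussian mixtures are constructed in [7]. The role of Lemma 3 is to control, in addition, the sign and the size of a Hermite moment of about twice that degree.

### 2.3 Embedding of a Maximum Point

We turn to the converse. Let $\eta$ consist of the $H-1$ free weights and the parameters of the other components, and let $f_\eta$ be the mixture whose last component is fixed at $\phi$. For polynomials $p$ of degree at most $2k$ with $p(0)=0$, define

$$F(\eta,p)=\frac1N\sum_{n=1}^N\log\big\{f_\eta(X^{(n)})+c_*\phi(X^{(n)})\,\mathcal Hp(X^{(n)})\big\}.$$

If $m>2k$, the point $(\eta_*,0)$ is critical for $F$. Let $Q(\delta,p)$ be the quadratic form of its Hessian there, where $\delta=\eta-\eta_*$.

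**Theorem 4.** *Suppose that $k\ge2$ and $m>4k$.*

*(i) If $Q$ is negative definite, then $\theta_w$ is a maximum for all $w$. This is always the case when $H=1$.*

*(ii) If $Q(\delta,p)>0$ for some $\delta$ and some polynomial $p$ in a single linear form, then the critical simplex contains a saddle point. For $D=1$, this hypothesis just says that $Q$ has a positive eigenvalue.*

*Proof.* (i) Since $h(M_{4k})=0$, Lemma 5 below gives $L\le L_*$ near $\theta_w$. If $H=1$, there is no $\eta$, and eq.(1) gives $Q(p)=-\frac1N\sum_n(\mathcal Hp(X^{(n)}))^2=-\|p\|^2$.

(ii) Write $p=\sum_{r=1}^{2k}p_r(v^Tt)^r$, and use splits along $v$. After a small perturbation we have $p_{2k}\ne0$. After a positive rescaling of $(\delta,p)$, Lemma 3(a) gives a $(2k-1)$-regular split $z$ with $M_{2k}(z)=p_{2k}$. By regularity, there are splits $z_\varepsilon\to z$ with the same weights and $M_r(z_\varepsilon)=\varepsilon^{2k-r}p_r$ for $1\le r<2k$. For the split $\varepsilon z_\varepsilon$ and $\eta=\eta_*+\varepsilon^{2k}\delta$, Lemma 5 gives $L-L_*=\varepsilon^{4k}\{Q(\delta,p)/2+o(1)\}>0$. $\square$

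A parameter near $\theta_w$ is described by a split $z$ and by $\eta$, in which the last weight $c$ is the total weight of the $k$ pieces.

**Lemma 5.** *Let $m\ge4k$ and $p=M_1+\dots+M_{2k}$. As the parameter tends to $\theta_w$,*

$$L-L_*=\tfrac12Q(\delta,p)+h(M_{4k})+o(|\delta|^2+\|p\|^2).\tag{6}$$

*Proof.* We use the following theorem of Zhang and Zhang ([6]), which settles a conjecture of Ho and Nguyen ([8]) by the sign-change bound for combinations of Gaussians (see [9]):

*If $w_j>0$, the numbers $a_j,b_j$ are real, and $\sum_{j=1}^kw_jP_r(a_j,b_j)=0$ for $1\le r\le2k$, then all $a_j$ and $b_j$ are zero.*

Applying it on every line through $t=0$, we see that $p=0$ implies $|z|=0$. By compactness, $\|p\|\ge C>0$ for $|z|=1$ and weights near $w$. Since the $M_r$ are orthogonal, dilation gives

$$\|p\|\ge C|z|^{2k}\qquad(|z|\le1).\tag{7}$$

Put $\gamma=c/c_*=1+O(|\delta|)$. By eq.(3), the density at $X^{(n)}$ is $f_\eta+c_*\phi\,\{\mathcal H(\gamma p)+\zeta_n\}$, where

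$$\zeta_n=\gamma\sum_{r=2k+1}^{4k}\mathcal HM_r(X^{(n)})+O(|z|^{4k+1}).$$

Eq.(7) shows that $\zeta_n=O(|z|^{2k+1})=o(\|p\|)$. Therefore

$$L=F(\eta,\gamma p)+\frac1N\sum_n\pi_n\zeta_n+o(|\delta|^2+\|p\|^2).$$

The middle term is $\gamma h(M_{4k})+O(|z|^{4k+1})$, which equals $h(M_{4k})+o(\|p\|^2)$ by eq.(7). The Taylor expansion of $F$ at its critical point completes the proof. $\square$

The hypothesis of Theorem 4(i) occurs for all model sizes, so the bound $4k$ in Theorem 2 cannot be raised.

**Proposition 6.** *(a) For all $D\ge1$ and $m\ge3$, there is a sample whose fitted Gaussian has order $m$. For $D=1$, the sign of $h(t^m)$ can be prescribed.*

*(b) For all $D,H\ge1$, $k\ge2$ and $m>4k$, there are a sample and a critical point of $L_H$ with a component of order $m$ whose critical simplex consists of maxima.*

The proof is given in Appendix.

### 2.4 Critical Simplices in Various Models

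Suppose now that the means are free, while each component has its own covariance of scalar form, diagonal form, or the form $WW^T+S$ with a positive diagonal or scalar matrix $S$. The last form gives the mixture of factor analyzers and the mixture of probabilistic PCA.

We define $h$ and $m$ after standardizing the component as before. In all these models a small multiple of the identity can be added to the covariance, and standardization turns this direction into a positive definite matrix $\Gamma$. At a critical point we have $m\ge2$ and $h(t^T\Gamma t)=0$. The finiteness and the binomial bound in Lemma 1 remain valid. So does eq.(4), for splits whose $B_j$ are multiples of $\Gamma$.

**Theorem 7.** *Let $\theta_*$ be any critical point of one of these models.*

*(i) If $m\le3$, every point of the critical line is a saddle point.*

*(ii) For $k=\binom{D+\lceil m/2\rceil-1}{D}+1$, which is at most $N+1$, the critical simplex contains a saddle point.*

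*Remark:* If $m\ge4$, the rows of $\tilde R$ for the mean are zero. Thus (i) contains Theorem 5 of [1], and (ii) covers every remaining case by using more pieces.

*Proof.* (i) Take $a_1=(1-\lambda)a$, $a_2=-\lambda a$ and $B_j=0$. With $\ell=a^Tt$, we have $M_1=0$, $M_2=\rho\ell^2/2$ and $M_3=\rho(1-2\lambda)\ell^3/6$. If $m=2$, the form $a\mapsto h(\ell^2)$ is nonzero and has zero trace against $\Gamma$, so it takes a positive value. If $m=3$ and $\lambda\ne1/2$, a suitable $a$ gives $h(M_3)>0$. We conclude by eq.(4) and the openness of the set of maxima.

(ii) By (i), we may assume $m\ge3$. Put $s=\lceil m/2\rceil-1$, so that $s+1<m$. Let $\Pi_r(x)$ be the part of degree $r$ in $t$ of $\exp(x^Tt-t^T\Gamma t/2)$. For $r\ge1$ it has mean zero when $x\sim N(0,\Gamma)$. The polynomial $g(x)=h(\Pi_m(x))$ has mean zero and a nonzero part of top degree. Hence $g(x_o)>0$ for some $x_o$.

The coordinates of $\Pi(x)=(\Pi_0(x),\dots,\Pi_s(x))\in\mathbb R^{k-1}$ form a basis of the polynomials in $x$ of degree at most $s$. Its mean $e=(1,0,\dots,0)$ is interior to the convex cone generated by the $\Pi(x)$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive mean. Thus a neighborhood of $e$ lies in the cone generated by finitely many $\Pi(x_i)$.

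Take a piece of weight $\Lambda^{-s-1}$ with parameters $(\Lambda x_o,-\Lambda^2\Gamma)$. It contributes $\Lambda^{r-s-1}\Pi_r(x_o)$ to $M_r$, and for $r\le s$ this tends to zero as $\Lambda\to\infty$. By Carathéodory's theorem for cones, we can add at most $k-1$ pieces $(x_i,-\Gamma)$ with positive weights so that $M_0=1$ and $M_1=\dots=M_s=0$.

The added pieces contribute $O(1)$ to each $M_r$. Therefore $M_{s+1}=O(1)$, while $h(M_m)=\Lambda^{m-s-1}g(x_o)+O(1)\to\infty$. This gives $A(z)>0$ for large $\Lambda$. If fewer than $k$ pieces were used, we divide one into identical copies. $\square$

## 3 Number of Pieces in Component Splitting

### 3.1 Splitting a Single Gaussian

We return to unrestricted covariances and take $H=1$, the first step of the splitting algorithm in [1]. Theorems 2 and 4 decide whether the simplex contains a saddle point, except when $k=2$ and $m=8$. There the size of the eighth moments matters. For a quadratic form $q$ and a unit vector $v$, define

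$$\begin{aligned}E_V(q)&=(1-6\rho)\,h(q^4)-3\rho\,\|q^2\|^2,\\ E_M(v)&=(5-196\rho+140\rho^2+420\rho^3)\,h\big((v^Tt)^8\big)-2520\,\rho(1-\rho)^2,\end{aligned}$$

where $\rho=\lambda(1-\lambda)$.

**Theorem 8.** *Let $H=1$ and $m=8$.*

*(i) If $E_V(q)<0$ for all $q\ne0$ and $E_M(v)<0$ for all $v$, then $\theta_\lambda$ is a maximum.*

*(ii) If $E_V$ or $E_M$ takes a positive value, then $\theta_\lambda$ is a saddle point.*

*Proof.* For $p=M_1+\dots+M_4$, the polynomial $(\mathcal Hp)^2$ has Gaussian mean $\|p\|^2$, and its part of degree eight is $M_4^2$. Hence $Q(p)=-\|p\|^2-h(M_4^2)$, and eq.(6) becomes

$$L-L_*=-\tfrac12\|M_1+M_2+M_3\|^2+\Psi(z)+o(\|p\|^2),\tag{8}$$

where $\Psi=h(M_8-M_4^2/2)-\|M_4\|^2/2$ satisfies $\Psi(\varepsilon z)=\varepsilon^8\Psi(z)$.

On the set $Z=\{M_1=M_2=M_3=0\}$ we have $\Psi=h(K_8)-\|K_4\|^2/2$. In case (V), $K_4=\rho q^2/2$ and $K_8=\rho(1-6\rho)q^4/24$, so $\Psi=\rho E_V(q)/24$. In case (M) with $\ell=v^Tt$, eq.(10) and $\|\ell^4\|^2=24$ give $\Psi=\rho E_M(v)/108$. Dilating a split in $Z$ with $\Psi>0$ proves (ii).

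For (i), suppose that $L>L_*$ along splits $\varepsilon_iz_i$, where $\varepsilon_i\to0$, $|z_i|=1$, and the weights tend to $(\lambda,1-\lambda)$. We may assume $z_i\to z$. If $z\notin Z$, the first term of eq.(8) is at most $-C\varepsilon_i^6$ with $C>0$, and it dominates the others. If $z\in Z$, then $\Psi(z)<0$, so the first two terms together are at most $-C\|p\|^2$. Both cases contradict $L>L_*$. $\square$

High-order expansions for two pieces, with the third and fourth Hermite polynomials as scores, are known from tests for the number of components ([10], [11]). Those works study limit distributions for random samples, whereas here the sample is fixed.

**Corollary 9.** *For $H=1$, the least $k$ for which the critical simplex contains a saddle point is $\max(2,\lceil m/4\rceil)$ if $m\ne8$. If $m=8$, it is $2$ or $3$, and both values occur.*

*Proof.* Combine Theorem 2, Theorem 4(i), and the examples below. $\square$

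### 3.2 Examples

**A line of maxima.** Table 1 gives a sample with $D=1$ and $N=180$. Its odd moments vanish, and its moments of degrees $2,4,6,8$ are $1,3,15,99$. Those of the standard Gaussian are $1,3,15,105$, so $m=8$ and $h(t^8)=-6$. Since $0<\rho\le1/4$,

$$E_V(t^2)=-6-36\rho<0,\qquad E_M<\rho\,\{1176-2520(1-\rho)^2\}<0.$$

Every point of the critical line is therefore a maximum, and the bound $7$ in Theorem 2(i) is best possible. By Theorem 2(ii), arbitrarily small splits into three pieces do raise the likelihood.

| Value | −3 | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|---|
| Frequency | 1 | 9 | 45 | 70 | 45 | 9 | 1 |

Table 1: A sample that requires three pieces.

**A line with both types.** By Proposition 6(a), there is a sample with $D=1$, $m=8$ and $h(t^8)>0$. At $\lambda=1/2$, the coefficients of $h(t^8)$ in $E_V(t^2)$ and $E_M$ are $-1/2$ and $-459/16$, so the midpoint is a maximum. For $\lambda$ near $0$ or $1$ we have $E_V(t^2)>0$, which gives saddle points. Unlike the criterion by $\tilde R$, the answer here depends on $\lambda$.

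## 4 Discussions

In the second-order theory, two copies are enough whenever a split with positive weights helps at all ([2]). For Gaussian components this fails at higher orders, and the number of pieces grows as $m/4$. The factor four arises because $k$ pieces can keep the change of the density as small as $\varepsilon^{2k}$ but no smaller. The likelihood loses the square of this change and gains a term of size $\varepsilon^m$.

A large order means exact equalities among moments, as in quadrature designs, and one does not expect it in a large sample from a continuous distribution. Theorems 2 and 7 are guarantees for every sample and every critical point. The constructions use small weights, and their numerical efficiency has not been studied.

Some cases remain undecided. Theorem 2(ii) gives an open set of weights, and we do not know whether all weights give saddle points when $7<m<4k$. Theorem 4 leaves out semidefinite $Q$ and, for $D\ge2$, forms whose positive directions all involve several variables. Theorem 8 leaves out the case of equality. The number of pieces in Theorem 7(ii) is only an upper bound.

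## Appendix

**Lemma 10.** *Let $\nu\ge3$ be odd. Then $\mathrm{He}_\nu$ has a zero at which $\mathrm{He}_{2\nu+1}\neq0$. If $\nu\ge5$, it also has a zero at which $\mathrm{He}_{2\nu+2}<0$.*

*Proof.* Let $x_{r,i}$ be the $i$-th positive zero of $\mathrm{He}_r$. Put $\omega=i\pi$ for odd $r$, and $\omega=(i-\frac12)\pi$ for even $r$. The function $y=e^{-x^2/4}\mathrm{He}_r$ solves $y''+(r+\frac12-x^2/4)y=0$. Sturm comparison with a sine or a cosine gives $x_{r,i}>\omega/\sqrt{r+1/2}$. It also gives $x_{r,i}<T$ whenever $r+\frac12-T^2/4\ge\omega^2/T^2$. Taking for $T$ the lower bound of another zero $x_{r',i'}$, we obtain

$$r+\tfrac12\ \ge\ \Big(\frac{\omega}{\omega'}\Big)^2\big(r'+\tfrac12\big)+\frac{\omega'^2}{4r'+2}\quad\Longrightarrow\quad x_{r,i}<x_{r',i'}.\tag{9}$$

By eq.(9), the inequalities $x_{2\nu+1,1}<x_{\nu,1}<x_{2\nu+1,2}$ follow from

$$2\nu+\tfrac32\ge\nu+\tfrac12+\frac{\pi^2}{4\nu+2},\qquad\nu+\tfrac12\ge\tfrac14\big(2\nu+\tfrac32\big)+\frac{4\pi^2}{8\nu+6}.$$

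Both hold at $\nu=3$, and their margins increase with $\nu$. This proves the first assertion.

Likewise, $x_{2\nu+2,3}<x_{\nu,2}<x_{2\nu+2,4}$ follows from

$$2\nu+\tfrac52\ge\tfrac{25}{16}\big(\nu+\tfrac12\big)+\frac{4\pi^2}{4\nu+2},\qquad\nu+\tfrac12\ge\tfrac{16}{49}\big(2\nu+\tfrac52\big)+\frac{49\pi^2}{32\nu+40}.$$

At $\nu=7$ the right sides are less than $13.1$ and $7.3$, respectively, and again the margins increase. Since $4$ divides $2\nu+2$, the polynomial $\mathrm{He}_{2\nu+2}$ is positive at $0$ and negative between its third and fourth positive zeros.

For $\nu=5$, we have $\mathrm{He}_5=x(x^4-10x^2+15)$. The remainder of $\mathrm{He}_{12}$ modulo the quartic factor is $1120(21-11x^2)$, which is negative at $x^2=5+\sqrt{10}$. $\square$

### Proof of Proposition 6

(a) Lemma 3 gives a one-dimensional split with $M_1=\dots=M_{m-1}=0$ and $M_m$ of either sign. Here we use its part (a) for even $m$, and its part (b) with $\nu=m-1$ for odd $m$. Place the split along a unit vector, and dilate it so that all covariances are positive definite. The integral of $\exp(t^Tx-|t|^2/2)$ against the resulting mixture is eq.(2). Hence the Hermite moments of this mixture vanish in degrees $1,\dots,m-1$ and have the prescribed sign in degree $m$.

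By the theorem of Seymour and Zaslavsky ([12]), for a positive probability density on $\mathbb R^D$ and finitely many continuous integrable functions, there is a finite set on which the average of each function equals its expectation. Apply this to the monomials of degree at most $m$.

(b) For $H=1$, use (a) and Theorem 4(i). In general, let $Y$ be the union, with multiplicities, of two standardized samples from (a), one of order $m$ and one of order greater than $2m$. Then $Y$ has order $m$. No nonconstant polynomial $g$ of degree less than $m$ has $\nabla g=0$ on $Y$, as we see from eq.(1) for $|\nabla g|^2$ on the second sample. Therefore the map

$$Y'\mapsto\Big(\sum_{y\in Y'}(\mathcal Ht^\alpha)(y)\Big)_{1\le|\alpha|<m}$$

has surjective derivative at $Y$.

Fix a unit vector $v$. Take as data the $H$ clusters $Y_j+(H-j)Tv$, with $Y_j$ near $Y$. Take the components $\phi(x;(H-j)Tv,I)$, with weights $c_j$ near $1/H$. We impose two sets of equations on $(Y_j,c_j)_j$: the functional $h$ of each component vanishes in degrees $1,\dots,m-1$, and $c_j$ is the average posterior probability of component $j$ for $j<H$.

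As $T\to\infty$, the posterior probabilities converge to the indicators of the clusters. This convergence holds with all derivatives, locally uniformly, and faster than any power of $T$. The equations thus converge in $C^1$ to a system equivalent to $\sum_{y\in Y_j}(\mathcal Ht^\alpha)(y)=0$ and $c_j=1/H$, whose derivative is surjective at $Y_j=Y$. For large $T$ they have solutions with $Y_j\to Y$ and $c_j\to1/H$. Each solution is a critical point of $L_H$, and its last component has order exactly $m$ for large $T$.

Finally, $Q$ converges to the Hessian of the separated problem, which is

$$-H\sum_{j=1}^H(\delta c_j)^2-\frac1H\Big\{\|p\|^2+\sum_{j<H}\Big(|\delta\mu_j|^2+\tfrac12\mathrm{tr}\big[(\delta V_j)^2\big]\Big)\Big\}.$$

This form is negative definite, so Theorem 4(i) applies for large $T$. $\square$

### Polynomials $K_4$ and $K_8$ in case (M)

Put $d=1-2\lambda$, so that $d^2=1-4\rho$. The recursion $\kappa_{j+1}=\rho\,\partial\kappa_j/\partial\lambda$ gives

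$$\kappa_2=\rho,\quad\kappa_3=\rho d,\quad\kappa_4=\rho(1-6\rho),\quad\kappa_5=\rho d(1-12\rho),\quad\kappa_6=\rho(1-30\rho+120\rho^2),$$

$$\kappa_7=\rho d(1-60\rho+360\rho^2),\qquad\kappa_8=\rho(1-126\rho+1680\rho^2-5040\rho^3).$$

For $q=-d\ell^2/6$ we have $K_r=\ell^r\sum_j\frac{\kappa_j}{j!}\binom{j}{r-j}(-d/6)^{r-j}$. Substitution yields

$$\begin{aligned}K_4&=\frac{\ell^4}{4!}\Big(\kappa_4-2d\kappa_3+\tfrac13d^2\kappa_2\Big)=-\frac{\rho(1-\rho)}{36}\,\ell^4,\\ K_8&=\frac{\ell^8}{8!}\Big(\kappa_8-\tfrac{28}3d\kappa_7+\tfrac{70}3d^2\kappa_6-\tfrac{140}9d^3\kappa_5+\tfrac{35}{27}d^4\kappa_4\Big)=\frac{\rho\,(5-196\rho+140\rho^2+420\rho^3)}{108\cdot2520}\,\ell^8.\end{aligned}\tag{10}$$
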